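# Polynomial projection estimators of the Aalen intensity and Shepp's constant

Claude

*Autonomous unpublished manuscript*

We study the projection estimator of the intensity $s$ in Aalen's multiplicative model, for the inner product weighted by the exposure $Y$. We assume only that $Y$ is predictable, that $Y\le A$ and that $s\le R$. On the polynomials of fixed degree $k\ge1$, bounded by a fixed constant larger than $R$, the largest possible variance term is equivalent to $\frac23(1-\alpha^2)kR\log A/A$ as $A\to\infty$. Here $\alpha=0.8399\ldots$ is the constant of Shepp's optimal stopping problem. The worst case is reached by switching the observation of a homogeneous Poisson process on and off. The same constant gives the minimal penalty for selecting the degree in a fixed finite range. If $Y$ is non-increasing, as under right censoring, the variance term is only $O(\log\log A/A)$.

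*Keywords:* counting processes; minimal penalty; multiplicative intensity model; projection estimators; self-normalized martingales; singular control

## 1. Introduction

### 1.1. The question and its context

In Aalen's model (Andersen *et al.* 1993), one observes on $[0,1]$ a counting process $N$ and a non-negative predictable process $Y$, the exposure. They are linked by an unknown deterministic function $s$, for which
$$M_t=N_t-\int_0^tY_r\,s(r)\,\mathrm dr$$
is a martingale. With right-censored lifetimes, $Y$ can only decrease. With transitions between states, or with intermittent observation, it can go up and down in response to past events.

Reynaud-Bouret (2006) estimates $s$ by least squares for the random inner product weighted by $Y$. She treats two kinds of models whose orthonormal bases are explicit: histograms, for sums of independent processes, and predictable models spanned by functions $\varphi_\lambda/\sqrt Y$. In both cases the variance term is at most of the order of the dimension divided by $A$, the bound on $Y$.

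Ordinary polynomials are of neither kind. What is the variance term of the same estimator on polynomials, or even on straight lines, when nothing is known about $Y$ except its bound? We find its exact worst-case equivalent.

Later work on counting processes includes histogram-type estimators for Hellinger losses (Baraud and Birgé 2009), smooth models for independent individuals (Comte *et al.* 2011) and Lasso estimators under conditions on the Gram matrix (Hansen *et al.* 2015). The closest results, however, concern regression with adaptive designs.

Lai and Wei (1982) bound the least-squares error by the logarithm of the determinant of the Gram matrix. Non-asymptotic bounds of this type are due to de la Peña *et al.* (2004), to Abbasi-Yadkori *et al.* (2011) and, in a form covering point processes, to Janz (2026). They give a variance term $O(\log A/A)$ here, with a log-determinant that can be as large as $(k+1)\log A$.

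When the covariates can be chosen freely, the logarithm is needed. Lai and Wei (1982) show this for a straight line whose regressor moves back and forth with the noise, and their example is the ancestor of our construction. Further lower bounds appear in Khamaru *et al.* (2021), Lattimore (2023) and Chen *et al.* (2026). For a single Gaussian mean under optional stopping, the loss is only an iterated logarithm (Kirichenko and Grünwald 2020).

These lower bounds do not settle our question. In Aalen's model the covariate is time: it only moves forward, and $Y$ controls only the weight given to each of its values. We show that the logarithm survives this restriction, with a constant given by a one-sided control problem. To our knowledge this constant has not been identified before.

### 1.2. General framework

**Assumption 1.** *The process $Y$ is predictable, $0\le Y\le A$ and $0\le s\le R$.*

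We write $\sup_{(N,Y)}$ for the supremum over all $s$ and all processes, on any filtered probability space, that satisfy Assumption 1. As in Reynaud-Bouret (2006), the random norm and the contrast are
$$\|f\|_{\rm rand}^2=\frac1A\int_0^1f^2Y\,\mathrm dt,\qquad \gamma_A(f)=-\frac2A\int_0^1f\,\mathrm dN+\|f\|^2_{\rm rand}.$$
Thus
$$\gamma_A(f)=\|s-f\|^2_{\rm rand}-\|s\|^2_{\rm rand}-\frac2A\int_0^1f\,\mathrm dM.\tag{1.1}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $w\varphi(w)-(1-w^2)\Phi(w)$ has derivative $2w\Phi(w)$. It therefore has a unique positive zero $\alpha=0.8399\ldots$, which is the constant in the solution by Shepp (1969) of the Brownian $S_n/n$ stopping problem. We set
$$\kappa=1-\alpha^2=0.2945\ldots,\qquad c_*=\tfrac23\kappa=0.1963\ldots$$

Section 2 states the results. Section 3 studies the contrast near one zero of a polynomial, which is where $c_*$ comes from. Section 4 proves the main results.

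## 2. Polynomial projection estimators

### 2.1. Risk on one model

Fix $B>R$. For a partition $m$ of $[0,1]$ into intervals, let $S_{m,k}$ be the set of functions bounded by $B$ in absolute value that are polynomials of degree at most $k$ on each interval. Let $\hat s_{m,k}$ minimize $\gamma_A$ on $S_{m,k}$, and let $s_{m,k}$ be a projection of $s$ on this convex set for the random norm. The *variance term* is $\mathbb E\|\hat s_{m,k}-s_{m,k}\|^2_{\rm rand}$. It is the whole risk when $s\in S_{m,k}$.

Some truncation is necessary. If observation stops at the first event, the unconstrained estimator has infinite risk even on the constants. The value of $B$ does not appear in the limit.

**Theorem 1.** *Fix $k\ge1$ and $B>R>0$. As $\min_{I\in m}A|I|\to\infty$,*
$$\sup_{(N,Y)}\mathbb E\|\hat s_{m,k}-s_{m,k}\|^2_{\rm rand}=(c_*+o(1))\,\frac{kR}{A}\sum_{I\in m}\log(A|I|).$$
*The same equivalent holds if the supremum is restricted to $s\equiv R$ and to exposures with values in $\{0,A\}$.*

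The factor $k$ is the number of zeros of a polynomial, one less than the dimension. The theorem is about the projection estimator; we claim no lower bound for other estimators.

### 2.2. The chi-square statistic

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $[0,1]$. For $b>0$, define
$$\chi_k^2(b)=\sup\Big\{2\int_0^1g\,\mathrm dM-\int_0^1g^2Y\,\mathrm dt\ :\ g\in\mathcal P_k,\ \|g\|_\infty\le b\Big\}.$$
Without the constraint, this is the usual sum of squared martingale coefficients in an orthonormal basis of $\mathcal P_k$ for $Y\,\mathrm dt$. Its mean is thus at most $(k+1)R$ when $Y$ is deterministic. In general such a basis depends on the whole path of $Y$ and is not predictable.

**Theorem 2.** *Fix $k\ge0$, $b>0$ and $R>0$, and let $A\to\infty$.*

(i) *We have $\sup_{(N,Y)}\mathbb E\big(\chi_k^2(b)-c_*kR\log A\big)_+=o(\log A)$.*

(ii) *If $k\ge1$, there are processes with $s\equiv R$ and $Y\in\{0,A\}$, not depending on $b$, for which $\chi_k^2(b)/\log A\to c_*kR$ in probability. Moreover, for some $c>0$ and with probability tending to one,*
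$$\int_0^1g^2Y\,\mathrm dt\ge c(\log A)^2\|g\|_\infty^2\quad\text{for all }g\in\mathcal P_k.\tag{2.1}$$

(iii) *Under Assumption 1, if $k=0$ or if $Y$ is non-increasing, then $\mathbb E\chi_k^2(b)\le C(k,b,R)\log\log A$.*

We shall see in (4.2) that the variance term on one interval is at most $\mathbb E\chi^2_k(2B)/A$. By (iii), the full logarithm therefore cannot occur with histograms, nor under right censoring, however the censoring depends on the past.

### 2.3. Oracle inequality and minimal penalty

Take $m=\{[0,1]\}$ and drop it from the notation. Fix $K\ge1$ and $d\ge0$, and set
$$\mathrm{pen}(k)=d\,\frac{kR\log A}{A},\qquad \hat k\in\operatorname*{argmin}_{0\le k\le K}\{\gamma_A(\hat s_k)+\mathrm{pen}(k)\},\qquad \tilde s=\hat s_{\hat k}.$$

**Corollary 1.** *Fix $K$, $d$, $R$ and $B$, and let $A\to\infty$.*

(i) *If $d>c_*$ then, uniformly under Assumption 1,*
$$\mathbb E\|s-\tilde s\|^2_{\rm rand}\le C(d)\min_{k\le K}\big\{\mathbb E\|s-s_k\|^2_{\rm rand}+\mathrm{pen}(k)\big\}+o\Big(\frac{\log A}A\Big).$$
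*If $s$ is constant, then $\mathbb P(\hat k=0)\to1$ uniformly.*

(ii) *If $d<c_*$, there are processes with $s\equiv R$ and $Y\in\{0,A\}$ such that $\mathbb P(\hat k=K)\to1$ and*
$$\mathbb E\|s-\tilde s\|^2_{\rm rand}\ge(c_*+o(1))\frac{KR\log A}{A},\qquad \mathbb E\|s-\hat s_0\|^2_{\rm rand}=O\Big(\frac{\log\log A}{A}\Big).$$
*In particular, both conclusions of (i) fail.*

So $c_*$ is a minimal penalty constant, in the spirit of Birgé and Massart (2007).

## 3. The contrast near one zero

### 3.1. Reduction and notation

It is enough to prove Theorem 2 for $s\equiv R=1$. First, replacing $(s,Y,A,g,b)$ by $(s/R,RY,RA,g/R,b/R)$ leaves $M$ unchanged and divides $\chi_k^2$ by $R$. Next, thin an independent Poisson random measure so as to add to $N$ points of intensity $(1-s)Y$, without changing $Y$. The added martingale is centred given the original processes, and $\chi_k^2$ is convex in $M$. By Jensen's inequality, the expectations in (i) and (iii) can only increase.

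Until the end of the proof of Theorem 2, we therefore take $s\equiv1$ and write
$$L=\log A,\qquad \mu(\mathrm dt)=Y_t\,\mathrm dt,\qquad \Psi_I(q)=2\int_Iq\,\mathrm dM-\int_Iq^2\,\mathrm d\mu .$$
We assume that $A$ is large. Constants $C$, and those in $O(\cdot)$, are deterministic and depend neither on $A$ nor on the process.

Let $q$ be predictable with $|q|\le b'$, and let $0<\theta\le1/2$ and $x>0$. With probability at least $1-\mathrm e^{-x}$,
$$\int_0^tq\,\mathrm dM\le\theta\int_0^tq^2\,\mathrm d\mu+\frac{\mathrm e^{b'}x}{2\theta}\quad\text{for all }t.\tag{3.1}$$
This is the maximal inequality for the supermartingale $\exp\{\lambda\int q\,\mathrm dM-\int(\mathrm e^{\lambda q}-1-\lambda q)\,\mathrm d\mu\}$, with $\lambda=2\theta\mathrm e^{-b'}$, combined with $\mathrm e^y-1-y\le y^2\mathrm e^{|y|}/2$.

### 3.2. A line of given slope

Fix a stopping time $\sigma$, a number $\beta\ne0$ with sign $\varsigma$, and $n_0\ge1$. For $t\ge\sigma$, set
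$$T_t=\beta(t-\sigma),\qquad n_t=n_0+\mu((\sigma,t]),\qquad u_t=\log(n_t/n_0),$$
$$D_t=\max_{c\in\mathbb R}\{\Psi_{(\sigma,t]}(c-T)-n_0c^2\}.$$
The maximizer is $\hat c_t=(M_t-M_\sigma+\int_\sigma^tT\,\mathrm d\mu)/n_t$. Let $f_t=\hat c_t-T_t$ be the current height of the fitted line, and let $W_t=\varsigma\sqrt{n_t}\,f_t$. For a function $h$, write
$$Gh(w)=1-w^2+\tfrac12\big(h''(w)-wh'(w)\big)=1-w^2+\frac{(h'\varphi)'(w)}{2\varphi(w)}.$$

**Proposition 1.** *We have*
$$\mathrm dW=\varsigma n^{-1/2}\,\mathrm dM-\tfrac12W\,\mathrm du-|\beta|\sqrt n\,\mathrm dt.\tag{3.2}$$
*If $h''$ is bounded and Lipschitz, then*
$$D_t+h(W_t)=\int_\sigma^tGh(W)\,\mathrm du-\int_\sigma^th'(W_r)|\beta|\sqrt{n_r}\,\mathrm dr+\int_\sigma^t\zeta\,\mathrm dM+O(1),\tag{3.3}$$
*where $\zeta$ is predictable and $|\zeta_t|\le C(1+|W_{t-}|)/\sqrt{n_t}$. The constants depend only on $h$.*

*Proof.* All the processes have finite variation. Differentiating $W=\varsigma\sqrt n(\hat c-T)$ gives (3.2). Differentiating $D=n\hat c^2-2\int T\,\mathrm dM-\int T^2\,\mathrm d\mu$ gives the continuous-time form of the least-squares recursion used by Lai and Wei (1982):
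$$\mathrm dD=2f_-\,\mathrm dM+n^{-1}\mathrm dN-f^2\,\mathrm d\mu=(2f_-+n^{-1})\,\mathrm dM+(1-W^2)\,\mathrm du.$$
At an event, $h(W)$ jumps by
$$\delta h=h(W_-+\varsigma n^{-1/2})-h(W_-)=\varsigma n^{-1/2}h'(W_-)+\frac{h''(W_-)}{2n}+O(n^{-3/2}).$$
Compensate these jumps and use $\int n^{-3/2}\,\mathrm d\mu\le2$. This gives (3.3) with $\zeta=2f_-+n^{-1}+\delta h$. □

Here is a heuristic reading. In the clock $u$, the process $W$ is nearly an Ornstein–Uhlenbeck process, and $D$ grows at rate $1-W^2$. Letting time pass without observing pushes $W$ down, but no choice of $Y$ pushes it up. If $W$ is reflected below a level $w$, its stationary law is a truncated normal and the mean growth rate is $w\varphi(w)/\Phi(w)$. This is largest at $w=\alpha$, where it equals $\kappa$.

Observation itself takes time, and causes an unwanted push of at least $|\beta|n^{3/2}A^{-1}\,\mathrm du$. The procedure must therefore stop when $n$ is about $A^{2/3}$. This explains the factor $2/3$.

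This is a monotone follower problem (Beneš *et al.* 1980), and we use the standard verification method for its ergodic form (see Jack and Zervos 2006). The link between such problems and optimal stopping is classical (Karatzas and Shreve 1984). Put
$$F(w)=2\big(\kappa\Phi(w)-w\varphi(w)\big),\qquad\text{so that}\qquad F'(w)=2(w^2-\alpha^2)\varphi(w).$$
Since $F(-\infty)=F(\alpha)=0$, the function $F$ is positive on $(-\infty,\alpha)$. We need two test functions.

The first is defined by $h_0'=F/\varphi$ on $(-\infty,\alpha]$ and $h_0'=0$ on $[\alpha,\infty)$. It is bounded above. Its second derivative is bounded and Lipschitz, because $F(\alpha)=F'(\alpha)=0$ and $\Phi(w)/\varphi(w)=\int_0^\infty\mathrm e^{wy-y^2/2}\,\mathrm dy$ has bounded derivatives on $(-\infty,\alpha]$. Moreover,
$$Gh_0(w)=\kappa\quad(w\le\alpha),\qquad Gh_0(w)=1-w^2\quad(w\ge\alpha).\tag{3.4}$$

For the second, take a smooth $\vartheta$ with $\vartheta=0$ on $[0,\delta]$, $0\le\vartheta'\le1$, and $\vartheta'=1$ on $[2\delta,\infty)$. Let $h_\varepsilon'=\vartheta(F)/\varphi$ on $(-\infty,\alpha]$ and $h_\varepsilon'=0$ elsewhere. Then $h_\varepsilon'$ is smooth, non-negative and compactly supported. For $w\le\alpha$,
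$$Gh_\varepsilon(w)=\kappa+\big(1-\vartheta'(F(w))\big)(\alpha^2-w^2).$$
The last term can be positive only if $|w|<\alpha$ and $F(w)<2\delta$, which forces $w$ to be close to $\alpha$. Given $\varepsilon>0$, we can thus choose $\delta$ so that
$$Gh_\varepsilon\le\kappa+\varepsilon\quad\text{on }\mathbb R.\tag{3.5}$$

### 3.3. The least favourable exposure

**Proposition 2.** *Fix $\sigma\in[0,1)$ and $c>0$, and let $cL^{-2}\le|\beta|\le L^{-2}$. There are a process with $Y\in\{0,A\}$, vanishing outside $J=(\sigma,\sigma+L^{-2}]$, and a random variable $v$ such that, for every $\varepsilon>0$, with probability tending to one,*
$$\mu(J)\ge L^2,\qquad|v-\sigma|\le L^{-2},\qquad\Psi_J\big(\beta(v-\cdot)\big)\ge(c_*-\varepsilon)L.$$

*Proof.* Take $n_0=L^{12}$. Starting at time $\sigma$, observe a Poisson process of rate $A$ according to the following rule:

- Keep $Y=A$ until $W\ge\alpha+1/L$.
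- Then keep $Y=0$ until $W$ has come back to $\alpha$, and repeat.
- Stop at the time $\tau$ when $n=A^{2/3}$.

The periods are taken left-open and right-closed, so $Y$ is predictable. We first run the rule on the half-line, without regard to $J$.

The total observation time is bounded, and the pauses only bring $W$ back to $\alpha$. Hence the total variation of $W$ has moments of all orders, there are finitely many switches, and $\tau<\infty$. We have $u_\tau=U$, where $U=\frac23L-12\log L$. While $Y=A$,
$$|\beta|\sqrt n\,\mathrm dt=|\beta|n^{3/2}A^{-1}\,\mathrm du\le L^{-2}\,\mathrm du.\tag{3.6}$$

By (3.2), the drift of $W^2$ is $(1-W^2)\,\mathrm du-2W|\beta|\sqrt n\,\mathrm dt$. The last term is negative during the pauses, and at most $L^{-2}(1+W^2)\,\mathrm du$ otherwise. Therefore
$$\mathbb EW_\tau^2+\mathbb E\int_\sigma^\tau W^2\,\mathrm du\le CL.\tag{3.7}$$

Apply (3.3) with $h_0$ at time $\tau$. By (3.4), the first integral is at least $(\kappa-3/L)U$. The pauses contribute nothing to the second integral, since $h_0'(W)=0$ there. By (3.6) and (3.7), this non-negative integral has mean $O(1)$. The martingale has variance $O(L)$, by (3.7). As $h_0$ is bounded above, $D_\tau\ge(c_*-\varepsilon)L$ with probability tending to one.

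Integrating (3.2) and using (3.7), we get $|\beta|\sqrt{n_0}\,\mathbb E(\tau-\sigma)\le CL$, so $\mathbb E(\tau-\sigma)\le CL^{-3}$. The fitted line $\hat c_\tau-T$ equals $\beta(v-\cdot)$, where $v=\tau+W_\tau/(|\beta|A^{1/3})$. With probability tending to one, $\tau\in J$ and $|v-\sigma|\le L^{-2}$. On this event, cutting the rule off at the end of $J$ changes nothing, $\mu(J)=A^{2/3}-n_0$, and $\Psi_J(\beta(v-\cdot))\ge D_\tau$. □

### 3.4. Upper bounds for a zero of order $j$

We must also show that merging several zeros does not pay. Set
$$w_1=2\kappa,\qquad w_2=1.92,\qquad w_j=2\quad(j\ge3).$$
The property needed later is
$$w_j\le c_*\,j(2j+1)\quad\text{for all }j\ge1.\tag{3.8}$$
A union bound gives the value $2$ for every $j$. Since $10c_*=1.963\ldots$, this just fails for a double zero, which needs its own argument.

**Proposition 3.** *Fix $j\ge1$, $C_0>0$ and $\varepsilon>0$. Let $\sigma$ be a stopping time. Let $\beta\neq0$ and $A^{-2}\le\ell^-\le\ell^+\le4$ be deterministic, with $|\beta|(\ell^+)^j\le C_0/L$. Put*
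$$H=\log(\ell^+/\ell^-),\qquad \mathcal V=(\sigma+L^{-2}\ell^-\mathbb N)\cap[\sigma,\sigma+\ell^+],\qquad q_v=\beta(v-\cdot)^j.$$
*For $A$ large enough, depending only on $j$, $C_0$ and $\varepsilon$, the following holds with probability at least $1-\exp(-L^{1/5})$. For all $v\in\mathcal V$ and all $t\in[\sigma,(v-\ell^-)\wedge1]$ such that $\int_\sigma^tq_v^2\,\mathrm d\mu\le C_0L$,*
$$\Psi_{(\sigma,t]}(q_v)\le w_jH+\varepsilon L.$$

*Proof.* Write $\Psi$ for $\Psi_{(\sigma,t]}$, and note that $H\le3L$. Use the notation of Section 3.2 with $n_0=\beta^{-2}(\ell^+)^{-2j}\ge L^2/C_0^2$. Since $|q_v|\ge|\beta|(\ell^-)^j$ on $(\sigma,t]$,
$$u_t\le2jH+O(\log L).\tag{3.9}$$
Unless stated otherwise, (3.1) is used with $x=\sqrt L$.

*The case $j=1$.* Apply (3.1) to $\pm\mathbb 1_{t>\sigma}$ with $\theta=1/2$. Outside an event of probability $2\mathrm e^{-\sqrt L}$, we get $|M_t-M_\sigma|\le n_t$ for all $t\ge\sigma$. Then $|f|\le2$ on $[\sigma,\sigma+\ell^+]$, so the process $\zeta$ associated with $h_\varepsilon$ is bounded there by a constant $C_1$. Applying (3.1) to $\zeta\mathbb 1_{|\zeta|\le C_1}$ gives
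$$\int_\sigma^t\zeta\,\mathrm dM\le C\theta\int_\sigma^t(1+W^2)\,\mathrm du+C\sqrt L/\theta.$$
We have (3.5), and $Gh_\varepsilon=1-w^2$ outside a compact set. So for a small fixed $\theta$, $Gh_\varepsilon(w)+C\theta(1+w^2)\le\kappa+2\varepsilon$ for all $w$. Since $h_\varepsilon$ is bounded and non-decreasing, (3.3) gives
$$D_t\le(\kappa+2\varepsilon)u_t+O(\sqrt L).$$
Now $q_v=c-T$ with $n_0c^2\le1$, so $\Psi(q_v)\le D_t+1$. We conclude by (3.9), after rescaling $\varepsilon$.

*The case $j\ge3$.* The processes $q_v\mathbb 1_{(\sigma,v]}$ are predictable and bounded by $C_0/L$, and $\log|\mathcal V|\le H+3\log L$. Apply (3.1) to each of them with $\theta=1/2$ and $x=\log|\mathcal V|+\sqrt L$. This gives $\Psi(q_v)\le2H+O(\sqrt L)$.

*The case $j=2$.* The argument applies equally to $M$ and $-M$, so we take $\beta>0$. Put $a=n^{-1/2}$ and $X=\int_\sigma^tq_va\,\mathrm d\mu$. We shall prove that
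$$\Psi(q_v)\le\tfrac{19}9H-\tfrac13X+O(L^{3/4}),\tag{3.10}$$
$$\Psi(q_v)\le0.71H+2X+O(L^{3/4}).\tag{3.11}$$
Six times (3.10) plus (3.11) gives the result, because $(38/3+0.71)/7<1.92$.

For (3.10), the argument of the case $j\ge3$ gives $\Psi(q_v-a/6)\le2H+O(\sqrt L)$. Also $\int_\sigma^ta^2\,\mathrm d\mu=u_t$, so (3.1) with $\theta=L^{-1/4}$ gives $\int_\sigma^ta\,\mathrm dM\le CL^{3/4}$. It remains to use (3.9) in the identity
$$\Psi(q_v)=\Psi(q_v-a/6)+\tfrac13\int_\sigma^ta\,\mathrm dM-\tfrac13X+\tfrac1{36}u_t.$$

For (3.11), we slice the decreasing function $q_v$ into level sets, as in the study of concave majorants (Groeneboom 1983). By the time-change theorem (Brémaud 1981), on an extension of the probability space, $M_r-M_\sigma=P(\mu((\sigma,r]))$ for a compensated unit-rate Poisson process $P$.

Let $\lambda^\pm=\beta(\ell^\pm)^2$. Then $\log(\lambda^+/\lambda^-)=2H$ and $\lambda^+=n_0^{-1/2}\le C_0/L$. Let $y(\lambda)$ be the $\mu$-measure of $\{r\in(\sigma,t]:q_v(r)>\lambda\}$, which is an interval starting at $\sigma$. By Fubini's theorem,
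$$\Psi(q_v)=2\int_0^{\lambda^+}[P(y(\lambda))-\lambda y(\lambda)]\,\mathrm d\lambda,$$
$$X=2\int_0^{\lambda^+}\big[\sqrt{n_0+y(\lambda)}-\sqrt{n_0}\big]\mathrm d\lambda\ge2\int_0^{\lambda^+}\sqrt{y(\lambda)}\,\mathrm d\lambda-2.$$
The levels below $\lambda^-$ contribute to $\Psi(q_v)$ the value of $\Psi$ at the constant $\lambda^-$, which is at most $C\sqrt L$ by (3.1). For the other levels, note that $\lambda^2y(\lambda)\le C_0L\le L^2$. Put $\eta_\lambda=1/(L\lambda^2)$ and
$$Z_\lambda=\sup_{0\le y\le L^2/\lambda^2}\{P(\eta_\lambda+y)-P(\eta_\lambda)-\lambda y-2\sqrt y\}.$$
Then
$$\Psi(q_v)-2X\le C\sqrt L+2\int_{\lambda^-}^{\lambda^+}\sup_{y\le\eta_\lambda}|P(y)|\,\mathrm d\lambda+2\int_{\lambda^-}^{\lambda^+}Z_\lambda\,\mathrm d\lambda.\tag{3.12}$$
The right-hand side depends neither on $v$ nor on $t$.

Apply (3.1) to $P$, with $\theta=1/2$, $x=L^{1/4}$ and $q=\pm\sqrt L\lambda'$, for the $O(L)$ powers of two $\lambda'$ in $[\lambda^-,2\lambda^+]$. Outside an event of probability $CL\exp(-L^{1/4})$, this gives $\lambda\sup_{y\le\eta_\lambda}|P(y)|\le CL^{-1/4}$ for all $\lambda\in[\lambda^-,\lambda^+]$. The first integral in (3.12) is then $O(L^{3/4})$.

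Again by (3.1), $\lambda\sup_y(P(y)-\lambda y)$ is stochastically dominated by $\mathrm e^{2\lambda}\mathcal E/2$, where $\mathcal E$ is standard exponential. In particular, $\mathbb E\exp(\lambda Z_\lambda)\le3$. Since $\sqrt y\ge\min(\lambda y,1/\lambda)$, the variable $Z_\lambda$ is stochastically dominated by
$$\sup_y\big(P(y)-3\lambda y\big)+\Big(\sup_y\big(P(y)-\lambda y\big)-2/\lambda\Big)_+.$$
Hence $\lambda\,\mathbb EZ_\lambda\le\frac16+\frac12\mathrm e^{-4}+o(1)\le0.177$. The last term of (3.12) therefore has mean at most $0.71H$.

For its deviations, let $\lambda_i=\lambda^-L^{2i}$, and let $\xi_i$ be the integral of $Z_\lambda$ over $[\lambda_i,\lambda_{i+1}\wedge\lambda^+]$. There are $O(L)$ such variables, and Jensen's inequality gives $\mathbb E\exp(\xi_i/(2\log L))\le3$. The variable $\xi_i$ depends only on the increments of $P$ in $[L^{-1}\lambda_{i+1}^{-2},\,2L^2\lambda_i^{-2}]$. These intervals are disjoint for indices of the same parity.

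Bernstein's inequality, applied to the even and odd indices separately, now shows that $\sum_i(\xi_i-\mathbb E\xi_i)\le L^{3/4}$ outside an event of probability $2\exp(-\sqrt L/(C\log^2L))$. This proves (3.11).

In each of the three cases, the exceptional probabilities add up to less than $\exp(-L^{1/5})$. □

## 4. Proofs of the main results

We begin with a rough bound, used only to localize and to approximate.

**Lemma 1.** *There is an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le A^{-2}$ on which*
$$\Big|\int_Ip\,\mathrm dM\Big|\le\frac14\int_Ip^2\,\mathrm d\mu+CL$$
*for every interval $I\subset[0,1]$ and every $p\in\mathcal P_k$ with coefficients bounded by $A^{k+2}$ and $\sup_I|p|\le b+1$.*

*Proof.* Divide $[0,1]$ into $\lceil A\rceil$ equal cells. Consider the pairs $(\bar p,J)$ where $J$ is a union of consecutive cells, the coefficients of $\bar p$ lie in $A^{-2}\mathbb Z$ and are bounded by $A^{k+2}$, and $\sup_J|\bar p|\le b+2$. There are at most $A^C$ pairs. Let $\Omega_0$ be the event that (3.1) holds for all the $\pm\bar p\mathbb 1_J$, with $\theta=1/8$ and $x$ a large multiple of $L$.

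Taking $\bar p=1$ shows that on $\Omega_0$ each cell contains at most $CL$ events. Given $(p,I)$, remove the incomplete cells from $I$, at a cost $O(L)$. Then round the coefficients of $p$ towards zero to obtain $\bar p$. This changes the stochastic integral by $O(A^{-2}\cdot AL)$, and $\int_J\bar p^2\,\mathrm d\mu\le2\int_Ip^2\,\mathrm d\mu+1$. □

Let $\mathcal G=\{g\in\mathcal P_k:\|g\|_\infty\le b\}$. On $\Omega_0$, three facts hold for all $g\in\mathcal G$ and all intervals $I$.

**(a)** We have $\Psi_I(g)\le CL-\frac12\int_Ig^2\,\mathrm d\mu$.

**(b)** If $\sup_I|g|\le1/L$ and $\int_Ig^2\,\mathrm d\mu\le1/L$, then $\Psi_I(g)=O(1)$. This is Lemma 1 applied to $Lg$.

**(c)** Say that $q\in\mathcal P_k$ is *close to $g$ on $I$* if its coefficients are bounded by $A^{k+1}$ and $|g-q|\le C(L^{-2}|g|+A^{-1})$ on $I$. If this holds and $\int_Ig^2\,\mathrm d\mu=O(L)$, then $\Psi_I(g)=\Psi_I(q)+O(1)$. Indeed, $\int_I(g-q)^2\,\mathrm d\mu=O(L^{-3})$. Lemma 1 applied to $L(g-q)$ then controls the linear term, and the Cauchy–Schwarz inequality controls the quadratic term.

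**Proof of Theorem 2(i).** We cut $[0,1]$ into pieces adapted to the zeros of $g$. The maximizing $g$ depends on the whole path, so the endpoints of these pieces are not stopping times. We shall move them into a family of only $O(L^4)$ stopping times, over which a union bound is cheap.

*Step 1: the good event.* Let $\phi(t)=(1,t,\ldots,t^k)^\top$ and $V_t=\mathrm{Id}+\int_0^t\phi\phi^\top\mathrm d\mu$. Refining the determinant-doubling times of Abbasi-Yadkori *et al.* (2011), set
$$\sigma_i=1\wedge\inf\{t:\log\det V_t\ge iL^{-3}\}.$$
Since $\log\det V_1\le CL$, only $O(L^4)$ indices are needed. All eigenvalues of $V_{\sigma_i}^{-1}V_{\sigma_{i+1}}$ are at least 1, and their product is at most $\exp(L^{-3})$. Hence, for $g\in\mathcal G$,
$$\int_{\sigma_i}^{\sigma_{i+1}}g^2\,\mathrm d\mu\le CL^{-3}\Big(1+\int_0^1g^2\,\mathrm d\mu\Big).\tag{4.1}$$

Let $\mathcal R$ consist of $0$ and of the numbers $\pm(1+L^{-4k-2})^i$, $i\in\mathbb Z$, with modulus in $[A^{-1},A^{k+1}]$. Then $|\mathcal R|\le L^C$. Rounding towards zero in $\mathcal R$ a number of modulus at most $A^{k+1}$ causes a relative error at most $L^{-4k-2}$, unless that modulus is below $2/A$.

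Consider the following bounded predictable processes, of which there are at most $L^C$:

- $\bar g\,\mathbb 1_{|\bar g|>1/(2L)}$, where $\bar g$ belongs to a fixed minimal $L^{-3}$-net of $\mathcal G$ for the sup norm;
- $\mathbb 1_{t>\sigma_i}\sum_{r=0}^kp_r(t-\sigma_i)^r$, where $p_r\in\mathcal R$ and $|p_r|\le C_2$, the constant $C_2$ being a bound on all Taylor coefficients of elements of $\mathcal G$ at points of $[0,1]$.

By (3.1), there is an event $\Omega_1$ with $\mathbb P(\Omega_1^c)\le1/L$ on which $\Psi_{(0,t]}(q)\le C\log L$ for all $t$ and all these processes $q$.

Let $\Omega_2$ be the event that the conclusion of Proposition 3 holds, for a large fixed $C_0$, for every $\sigma_i$, every $j\le k$, and all admissible $\beta\in\mathcal R$ and powers of two $\ell^\pm$. There are at most $L^C$ choices, so $\mathbb P(\Omega_2^c)\le1/L$.

We now work on $\Omega_0\cap\Omega_1\cap\Omega_2$ and fix $g\in\mathcal G$ with $\Psi_{[0,1]}(g)>0$. By (a), $\int_0^1g^2\,\mathrm d\mu\le CL$. We shall use $O(1)$ intervals. Their endpoints contribute $O(1)$ and are ignored.

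*Step 2: large values of $g$.* Let $\bar g$ be the net point nearest to $g$, and let $E=\{|\bar g|>1/(2L)\}$. This set is a union of $O(1)$ intervals, on which $\bar g$ is close to $g$. By (c), $\Psi_E(g)\le C\log L$. Outside $E$ we have $|g|\le1/L$.

*Step 3: cutting according to the zeros.* Write $g(t)=\omega\prod_i(t-z_i)$, with at most $k$ complex roots counted with multiplicity. Let $\Delta(t)=\min_i|t-z_i|$, with $\Delta=\infty$ if there is no root. Call an interval $I$ *regular* if $t-\inf I\le L^4\Delta(t)$ for all $t\in I$.

Cut $[0,1]$ at the real parts of the roots, and let $(v_0,v)$ be one of the resulting intervals. On it, $\Delta(t)\ge\min(t-v_0,v-t)$, so its left half is regular.

On its right half, put $x=v-t$ and $r_i=|v-z_i|$, and cut again at the points $x=L^{\pm2}r_i$. A piece on which $L^{-2}r_i\le x\le L^2r_i$ for some $i$ is regular, since its length is at most $L^2r_i\le L^4x\le L^4\Delta(t)$.

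On any other piece, each root is either *near* ($r_i\le L^{-2}x$) throughout or *far* ($r_i\ge L^2x$) throughout. If all roots are far, the piece is regular. If $j\ge1$ roots are near, we call it an *approach piece of order $j$*. On it,
$$g(v-x)=\beta x^j\big(1+O(L^{-2})\big),\qquad\beta=(-1)^j\omega\prod_{z_i\text{ far}}(v-z_i).$$
The number $\beta$ is real, because the set of far roots is invariant under conjugation.

Intersect all the pieces with $E^c$. From each resulting interval, remove the part that precedes the first $\sigma_i$ in its closure, or the whole interval if there is none. By (4.1) and (b), the removed parts contribute $O(1)$. We are left with $O(1)$ regular or approach pieces. Each starts at some $\sigma=\sigma_i$, and $|g|\le1/L$ on each.

*Step 4: regular pieces.* Write $g(\sigma+y)=\sum_rp_ry^r$. If $t=\sigma+y$ lies in a regular piece, then $y\le L^4\Delta(t)$, so
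$$\sum_r|p_r|y^r\le|\omega|\prod_i(|\sigma-z_i|+y)\le|\omega|\prod_i(|t-z_i|+2y)\le(1+2L^4)^k|g(t)|.$$
Rounding the $p_r$ in $\mathcal R$ therefore gives a polynomial close to $g$ on the piece. By (c) and the definition of $\Omega_1$, the piece contributes at most $C\log L$.

*Step 5: approach pieces.* Since $Y\le A$, the part of an approach piece where $\beta^2x^{2j+1}<A^{-1}L^{-2}$ satisfies $\int g^2\,\mathrm d\mu\le CL^{-2}$. By (b) we may remove it.

Let $I$ be what remains, if anything, and let $x$ range over $[x_I^-,x_I^+]$ on it, so that $x_I^+=v-\sigma$. On $I$ we have $|\beta|x^j\le2/L$ and $\beta^2x^{2j+1}\ge A^{-1}L^{-2}$. It follows that $x_I^-\ge1/(4A)$ and $2/A\le|\beta|\le A^k$.

Choose powers of two with $\ell^-\le x_I^-<2\ell^-$ and $2x_I^+\le\ell^+<4x_I^+$. Round $\beta$ to $\beta'\in\mathcal R$, and round $v$ upwards to $v'\in\mathcal V$. Then $\beta'(v'-\cdot)^j$ is close to $g$ on $I$ and satisfies the conditions of Proposition 3. Writing $j_I$ for the order of $I$ and $H_I=\log(x_I^+/x_I^-)$, we deduce from (c) and (3.8) that
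$$\Psi_I(g)\le c_*\,j_I(2j_I+1)H_I+\varepsilon L+O(1).$$

*Step 6: counting the scales.* Fix a root $z_i$ and consider the pieces $I$ for which it is near. Their ranges $(x_I^-,x_I^+)$ are disjoint. This is clear for pieces attached to the same $v$. If pieces attached to $v<\tilde v$ shared a value of $x$, nearness would give $\tilde v-v\le2L^{-2}x$. But the second piece lies in the right half of an interval contained in $(v,\tilde v)$, so $x\le(\tilde v-v)/2$, a contradiction.

Now consider the increasing function
$$\Gamma_i(x)=x\,\omega^2\prod_l\max(x,|z_l-z_i|)^2.$$
On the range of such a piece, $|z_l-z_i|<x$ for the near roots, and $|z_l-z_i|=r_l(1+O(L^{-4}))>x$ for the far roots. So $\Gamma_i$ is proportional to $x^{2j_I+1}$ there, and
$$\Gamma_i(x)=(1+o(1))\beta^2x^{2j_I+1}\in[\tfrac12A^{-1}L^{-2},\,1].$$
Adding the increments of $\log\Gamma_i$ over these disjoint ranges gives
$$\sum_{I:\ z_i\text{ near}}(2j_I+1)H_I\le L+3\log L.$$
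When we sum over the roots, each $I$ is counted $j_I$ times. Hence $\sum_Ij_I(2j_I+1)H_I\le k(L+3\log L)$.

*Step 7: conclusion.* Steps 2 to 6 show that $\chi_k^2(b)\le c_*kL+C_k\varepsilon L+O(\log L)$ on $\Omega_0\cap\Omega_1\cap\Omega_2$, where $C_k$ bounds the number of pieces and depends only on $k$.

On the rest of $\Omega_0$, which has probability at most $2/L$, (a) gives $\chi_k^2(b)\le CL$. On $\Omega_0^c$, use $\chi_k^2(b)\le2b(N_1+A)$, the bound $\mathbb EN_1^2\le CA^2$ and the Cauchy–Schwarz inequality. Both exceptional events contribute $O(1)$ to the expectation. Since $\varepsilon$ is arbitrary, (i) follows. □

**Proof of Theorem 2(iii).** Steps 2 to 4 use only $\Omega_0\cap\Omega_1$ and give a total contribution at most $C\log L$. If $k=0$, there is no approach piece.

Suppose that $Y$ is non-increasing, and take an approach piece from Step 3, with range $[x^-,x^+]$. Its part $x\ge x^+/L$ is regular and still starts at $\sigma$, so Step 4 applies to it. If the other part is non-empty, let $y$ be the value of $Y$ at time $v-x^+/2$. Integrating $g^2Y$ over $x\in[x^+/2,x^+]$ shows that $y\beta^2(x^+)^{2j+1}\le CL$. On the part $x\le x^+/L$ we therefore have
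$$\int g^2\,\mathrm d\mu\le Cy\beta^2(x^+/L)^{2j+1}\le CL^{-2},$$
and (b) applies.

In both cases $\chi_k^2(b)\le C\log L$ on $\Omega_0\cap\Omega_1$. We conclude as in Step 7. □

**Proof of Theorem 2(ii).** For $0\le i\le k$, let $t_i=i/(k+1)$ and $J_i=(t_i,t_i+L^{-2}]$. On $J_0$, observe at rate $A$ for a time $L^2/A$. On $J_i$, for $i\ge1$, use the exposure of Proposition 2 with
$$\beta_i=-L^{-2}\prod_{l\ge1,\ l\ne i}(t_i-t_l),$$
and call $v_i$ the resulting zero. Set $Y=0$ elsewhere. We work on the event where $\Omega_0$ and the conclusions of Proposition 2 all hold, with $\varepsilon<c_*$. Its probability tends to one.

Let $g(t)=L^{-2}\prod_{l=1}^k(t-v_l)$, which belongs to $\mathcal G$ for large $A$. On $J_i$, for $i\ge1$, we have $g=q_i(1+O(L^{-2}))$, where $q_i=\beta_i(v_i-\cdot)$. Since $\Psi_{J_i}(q_i)\ge0$, (a) gives $\int_{J_i}q_i^2\,\mathrm d\mu\le CL$. So (c) gives $\Psi_{J_i}(g)\ge(c_*-\varepsilon)L-C$. By (b), $\Psi_{J_0}(g)=O(1)$. Hence $\chi_k^2(b)\ge k(c_*-\varepsilon)L-C$. Together with (i), this proves the convergence in probability.

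Finally, every $p\in\mathcal P_k$ satisfies $\max_i|p(t_i)|\ge\|p\|_\infty/C$ and $\|p'\|_\infty\le C\|p\|_\infty$. So $|p|\ge\|p\|_\infty/(2C)$ on one of the $J_i$. Each $J_i$ has $\mu$-measure at least $L^2$, which gives (2.1). □

**Proof of Theorem 1.** We return to general $s$ and $R$. The minimization and the loss both split over the intervals of $m$. Rescaling an interval $I$ to $[0,1]$ replaces the bound $A$ by $A|I|$ and preserves $\int_If^2Y\,\mathrm dt$. Processes built independently on different intervals can be concatenated. It is therefore enough to treat $m=\{[0,1]\}$.

Let $g=\hat s_k-s_k$. Adding the first-order conditions for $\hat s_k$ and $s_k$ on the convex set $S_k$, and using (1.1), we get $\int g^2Y\,\mathrm dt\le\int g\,\mathrm dM$. Therefore
$$A\|\hat s_k-s_k\|^2_{\rm rand}\le2\int_0^1 g\,\mathrm dM-\int_0^1 g^2Y\,\mathrm dt\le\chi_k^2(2B).\tag{4.2}$$
Theorem 2(i) now gives the upper bound.

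For the lower bound, take the processes of Theorem 2(ii), for which $s_k=s\equiv R$. By (2.1) and (4.2), $\|g\|_\infty\to0$ in probability. With probability tending to one, $\hat s_k$ is thus interior to $S_k$, and the first inequality in (4.2) is an equality. The middle term of (4.2) is $A(\gamma_A(s)-\gamma_A(\hat s_k))$, which is at least $\chi_k^2(B-R)$. Consequently,
$$\frac{A\|\hat s_k-s\|^2_{\rm rand}}{\log A}\to c_*kR\quad\text{in probability}.\tag{4.3}$$
Fatou's lemma completes the proof. □

**Proof of Corollary 1.** Write $\chi_k^2=\chi_k^2(2B)$. Suppose first that $d>c_*$, and let $\theta=c_*/d<1$. Fix $k$ and put $g=\tilde s-s_k$. The definition of $\chi^2_{k\vee\hat k}$, applied to $\theta g$, gives
$$2\int_0^1g\,\mathrm dM\le\theta\int_0^1g^2Y\,\mathrm dt+\theta^{-1}\chi^2_{k\vee\hat k}.$$
Combine this with (1.1) and with $\gamma_A(\tilde s)+\mathrm{pen}(\hat k)\le\gamma_A(s_k)+\mathrm{pen}(k)$. We obtain
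$$\|s-\tilde s\|^2_{\rm rand}\le\|s-s_k\|^2_{\rm rand}+\theta\|g\|^2_{\rm rand}+2\,\mathrm{pen}(k)+\frac1{\theta A}\sum_{j=0}^K(\chi_j^2-c_*jR\log A)_+.$$
Now use $\|g\|_{\rm rand}^2\le(1+\varepsilon)\|s-\tilde s\|_{\rm rand}^2+(1+\varepsilon^{-1})\|s-s_k\|_{\rm rand}^2$, with $\theta(1+\varepsilon)<1$. Taking expectations and applying Theorem 2(i) gives the oracle inequality.

If $s$ is constant, then $\hat k$ maximizes $Q_k-dkR\log A$, where $Q_k=A(\gamma_A(s)-\gamma_A(\hat s_k))$ satisfies
$$0\le\chi_k^2(B-R)\le Q_k\le\chi_k^2.$$
For $d>c_*$, Theorem 2(i) then shows that $\mathbb P(\hat k=0)\to1$ uniformly.

For $d<c_*$, take the processes of Theorem 2(ii) for the degree $K$. In probability, $Q_K/\log A\to c_*KR$, while $Q_k\le(c_*kR+o(1))\log A$ for each $k<K$. Hence $\mathbb P(\hat k=K)\to1$. The lower bound on the risk of $\tilde s$ follows from (4.3) and Fatou's lemma. The bound for $\hat s_0$ follows from (4.2) and Theorem 2(iii). □

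## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011) Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.*, **24**.

Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993) *Statistical Models Based on Counting Processes*. New York: Springer-Verlag.

Baraud, Y. and Birgé, L. (2009) Estimating the intensity of a random measure by histogram type estimators. *Probab. Theory Related Fields*, **143**, 239–284.

Beneš, V.E., Shepp, L.A. and Witsenhausen, H.S. (1980) Some solvable stochastic control problems. *Stochastics*, **4**, 39–83.

Birgé, L. and Massart, P. (2007) Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, **138**, 33–73.

Brémaud, P. (1981) *Point Processes and Queues: Martingale Dynamics*. New York: Springer-Verlag.

Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026) Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

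Comte, F., Gaïffas, S. and Guilloux, A. (2011) Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. H. Poincaré Probab. Statist.*, **47**, 1171–1196.

de la Peña, V.H., Klass, M.J. and Lai, T.L. (2004) Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, **32**, 1902–1933.

Groeneboom, P. (1983) The concave majorant of Brownian motion. *Ann. Probab.*, **11**, 1016–1027.

Hansen, N.R., Reynaud-Bouret, P. and Rivoirard, V. (2015) Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, **21**, 83–143.

Jack, A. and Zervos, M. (2006) A singular control problem with an expected and a pathwise ergodic performance criterion. *J. Appl. Math. Stoch. Anal.*, article 82538.

Janz, D. (2026) Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

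Karatzas, I. and Shreve, S.E. (1984) Connections between optimal stopping and singular stochastic control I. Monotone follower problems. *SIAM J. Control Optim.*, **22**, 856–877.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M.J. (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Kirichenko, A. and Grünwald, P. (2020) Minimax rates without the fixed sample size assumption. arXiv:2006.11170.

Lai, T.L. and Wei, C.Z. (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, **10**, 154–166.

Lattimore, T. (2023) A lower bound for linear and kernel regression with adaptive covariates. *Proc. Mach. Learn. Res.*, **195**, 2095–2113.

Reynaud-Bouret, P. (2006) Penalized projection estimators of the Aalen multiplicative intensity. *Bernoulli*, **12**, 633–661.

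Shepp, L.A. (1969) Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.*, **40**, 993–1010.
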